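\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[square,numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tE}{\widetilde{E}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{Absence of portfolio inertia under K-ignorance\\ with an irreducible hidden Markov drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. An investor with K-ignorance does not hold a stock whose appreciation rate is a known constant in $[-K,K]$. We prove that this portfolio inertia disappears when the rate is an unobserved irreducible finite-state Markov chain, independent of the price noise. There is one stock, and the utility is any $C^2$ function whose relative or absolute risk aversion is bounded away from zero and infinity. Either all states lie in $[-K,K]$ and the investor never holds the stock, or her optimal position is almost surely nonzero at almost every time. On the way we represent the optimal portfolio and the worst-case drift, and prove their continuity, for every bounded, mean-square continuous, independent rate. The same alternative is obtained for a bounded constant unknown rate if its law is symmetric or has two atoms, or if the utility is exponential.

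\section{Introduction}

We consider an investor who trades one stock on $[0,T]$ and sees its price but not its appreciation rate $\mu$. She ranks a terminal wealth $X_T$ by the initial value of the backward stochastic differential equation (BSDE)
\begin{equation}\label{bsde}
Y_t=u(X_T)-\int_t^TK|Z_s|\,ds-\int_t^TZ_s\,d\widehat W_s ,
\end{equation}
where $K>0$ and $\widehat W$ is the innovation process. This is the K-ignorance model of Chen and Epstein \cite{CE}: the investor uses the worst of all drifts within distance $K$ of the filter estimate $\hat\mu$. We ask when she stays out of the market.

With full information and constant coefficients the answer is classical. Dow and Werlang \cite{DW} showed in one period that an ambiguity averse investor takes no position over a whole interval of prices. In continuous time the position is zero when $|\mu|\le K$; see Lin and Riedel \cite{LR}, Biagini and P\i nar \cite{BP} and, recently, Aboussalah \cite{Ab}. This portfolio inertia is a central prediction of the multiple-priors model and a standard explanation of non-participation \cite{ES2}.

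With partial information and no ambiguity, optimal portfolios were found by Malliavin calculus in Lakner \cite{La} and Sass and Haussmann \cite{SH}. Miao \cite{Mi} combined filtering with multiple priors, and Liu \cite{Li} studied hedging demands for power utility and a hidden regime. Other models of ambiguity with learning are treated in \cite{SW,BM}. Ji and Shi \cite{JS}, our starting point, characterized the saddle point of (\ref{bsde}) by duality. They identified the worst-case drift for exponential and logarithmic utility and for deterministic $\mu$, and showed that the investor never trades if $|\mu|\le K$. They did not determine the portfolio in general. The closest work on our question is Epstein and Schneider \cite{ES1}. They found, in a discrete-time example with logarithmic utility, that hedging future ambiguity creates positions which a myopic investor would not take. That mechanism is theirs. To our knowledge it has not been determined how much inertia it leaves.

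We show that it leaves none. Let $\mu$ be an irreducible finite-state Markov chain independent of the noise, and let risk aversion be bounded away from zero and infinity. If one state lies outside $[-K,K]$, however rarely it is visited, then the optimal position is nonzero $dt\otimes dP$-a.e.\ (Theorem \ref{main}). So the no-trade example of \cite{JS} is the only one in this class. The effect is due to partial information: if the same chain is observed, a logarithmic investor is out of the market whenever $|\mu_t|\le K$ (Example \ref{observed}).

For a bounded constant unknown rate we reach the same conclusion when the prior is symmetric or has two atoms, and for every prior when $u$ is exponential (Theorem \ref{const}). We do not settle the case of a constant rate with both prior and utility arbitrary, nor the case of several stocks.

The Bellman equation of the problem is degenerate and has free boundaries, and we do not use it. We differentiate the saddle point along shifts of the observed path, which gives a representation of the portfolio (Theorem \ref{structure}). On the set where the position vanishes, repeated stochastic differentiation then produces one identity for each element of an ideal in the estimation algebra of the filter, the Lie algebra of Brockett and Clark \cite{BC}. For an irreducible chain these identities say that extra investment time has no value, and a time change shows that this is false. To differentiate on a set which may contain no interval, we prove that in a Brownian filtration the drift of an It\^o process vanishes a.e.\ on its zero set (Theorem \ref{zero}).

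Section 2 states the problem and its dual. Section 3 represents the optimal portfolio, and Section 4 treats zero sets of It\^o processes. The main theorem is proved in Section 5. Section 6 deals with a constant unknown rate.

\section{The K-ignorance problem under partial observation}

\subsection{Classical formulation}

The riskless asset has price one. The cumulative return of the stock is
\[
R_t=\int_0^t\mu_s\,ds+W_t ,
\]
where $W$ is a one-dimensional Brownian motion under $P$. The investor observes the augmented filtration $\mathbb G=(\G_t)$ of $R$.

\begin{assumption}\label{assmu}
$\mu$ is bounded, measurable, mean-square continuous and independent of $W$.
\end{assumption}

\begin{assumption}\label{assu}
$u$ is $C^2$ with $u'>0$. Either its domain is $(0,\infty)$ and $-xu''(x)/u'(x)$ lies between two positive constants, or its domain is $\R$ and $-u''/u'$ lies between two positive constants.
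\end{assumption}

Both assumptions hold throughout. Set $\hat\mu_t=E[\mu_t|\G_t]$ and $\widehat W=R-\int_0^\cdot\hat\mu\,ds$. Fix $x$ in the domain of $u$. A portfolio is a $\mathbb G$-progressive process $\pi$ with $E\int_0^T\pi^2dt<\infty$, and its wealth is $X=x+\int_0^\cdot\pi\,dR$. It is admissible if $u(X_T)$ is defined and square integrable. The investor maximizes $Y_0$ over admissible portfolios. By \cite[Lemma 4.1]{JS},
\[
Y_0=\inf_{|\gamma|\le K}E_\gamma[u(X_T)] ,
\]
where $\gamma$ is $\mathbb G$-progressive and $R$ has drift $\hat\mu+\gamma$ under $P_\gamma$. We write
\[
[z]_K=\operatorname{sgn}(z)\,(|z|-K)^+ .
\]

\subsection{Reduction to Wiener space}

Let $\tP$ be the risk neutral measure, under which $R$ is a Brownian motion independent of $\mu$. On $\G_T$ the mutual densities of $P$, $\tP$ and $P_\gamma$ have moments of all orders, uniformly in $\gamma$. An \emph{It\^o process} is a continuous $\mathbb G$-adapted process with $dF=b\,dt+\sigma(F)\,dR$. We call $\sigma(F)$ its volatility. ``A.e.'' refers to $dt\otimes dP$, and $C$ denotes constants.

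By Bayes' formula, the law of the path of $\mu$ given $\G_t$ has a density $p_t$ with respect to the prior law, proportional to $\exp(\int_0^t\mu\,dR-\frac12\int_0^t\mu^2ds)$. In particular $\hat\mu$ is continuous. For a bounded deterministic $h$ and a functional $F$ of $R$, put $F^\eps=F(R+\eps\int_0^\cdot h\,ds)$. Then
\begin{equation}\label{tilt}
\hat\mu^\eps_t=\frac{E[\mu_t\exp(\eps\int_0^t\mu h\,ds)\,|\,\G_t]}{E[\exp(\eps\int_0^t\mu h\,ds)\,|\,\G_t]} .
\end{equation}
Hence $|\hat\mu^\eps-\hat\mu|\le C|\eps|$, and the derivative at $\eps=0$ is $\int_0^tc(s,t)h_s\,ds$, where
\begin{equation}\label{factor}
c(s,t):=\operatorname{Cov}(\mu_s,\mu_t\,|\,\G_t)=U_se_t,\qquad s\le t .
\end{equation}
Here $U_se_t$ is an inner product in a separable Hilbert space $\mathsf H$, $U$ is continuous and adapted, and $e$ is progressive with $\sup_t\tE|e_t|^p<\infty$ for all $p$. Such a factorization always exists. Take for $\mathsf H$ the $L^2$ space of the prior law, with $U_s=\mu_s$ and $e_t=p_t(\mu_t-\hat\mu_t)$. Sections 5 and 6 use finite-dimensional factorizations.

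\subsection{The dual problem}

Let $I=(u')^{-1}$ and
\[
g(m)=\sup_z\,[m\,u(z)-z],\qquad \kappa(l)=\frac{d}{dl}\,u(I(e^{-l})) .
\]
Then $g'(m)=u(I(1/m))$ and $mg''(m)=\kappa(\ln m)$. Also $\frac{d}{dl}I(e^{-l})=e^l\kappa(l)$, which is the risk tolerance $-u'/u''$ at $I(e^{-l})$. By Assumption \ref{assu}, $\kappa$ is continuous and positive, and
\begin{equation}\label{kappa}
\kappa(l+l')\le Ce^{C|l'|}\kappa(l).
\end{equation}
A \emph{dual process} is a solution of $dM=M(\hat\mu+\gamma)\,dR$ with $M_0>0$ and $|\gamma|\le K$. The next lemma is the duality of \cite[Section 4]{JS} in the form we need.

\begin{lemma}\label{dual}
For each $M_0>0$, a unique dual process minimizes $\tE g(M_T)$. For a suitable $M_0$, the unique optimal terminal wealth is $X_T=I(1/M_T)$, and $\gamma Z=-K|Z|$ a.e.
\end{lemma}

\pf Dual processes are the $\tP$-martingales with $M_0>0$ and $|\sigma(M)-\hat\mu M|\le KM$. They form a convex cone. For fixed $M_0$, their terminal values form a closed bounded set in $L^2$, on which $\tE g$ is continuous and strictly convex. So the minimizer exists and is unique.

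Put $\xi=I(1/M_T)$. The first-order condition is $\tE[(M'_T-M_T)u(\xi)]\ge0$ for every competitor $M'$. Thus $Y_0=E_\gamma u(\xi)$ for the terminal wealth $\xi$. The $P_\gamma$-drift of $Y$ is $K|Z|+\gamma Z\ge0$, so it vanishes. If $\tE\xi'=\tE\xi$, then
\[
\tE[M_Tu(\xi')]\le\tE[g(M_T)+\xi']=\tE[M_Tu(\xi)],
\]
with equality only if $\xi'=\xi$. So $\xi$ is the unique optimizer for the capital $\tE\xi$.

The minimal value $v(M_0)$ is convex. It is touched from above at $M_0$ by the differentiable function $m\mapsto\tE g(mM_T/M_0)$. Hence $v$ is $C^1$, and $\tE\xi=M_0v'(M_0)-v(M_0)$ is continuous in $M_0$. By the uniform moment bounds it tends to the two ends of the domain of $u$ as $M_0\to0,\infty$. So it takes the value $x$. \epf

From now on $M,\gamma,X,\pi,Y,Z$ are the optimal processes. Put
\[
l=\ln M,\qquad\theta=\hat\mu+\gamma,\qquad B=R-\int_0^\cdot\theta\,ds,\qquad\kappa_T=\kappa(l_T).
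\]
We write $P^*=P_\gamma$ and $E^*_t=E_\gamma[\,\cdot\,|\G_t]$. Under $P^*$, $B$ is a Brownian motion with the representation property in $\mathbb G$, and $dY=Z\,dB$. The suprema of $M^{\pm1}$, $|X|$, $|Y|$, and the variables $\kappa_T^{\pm1}$, $\int Z^2dt$, $\int\pi^2dt$, have moments of all orders.

\section{The optimal portfolio for a general utility}

We use the following standard facts on Sobolev derivatives in one Cameron--Martin direction; see \cite[Chapter 5]{Bo}. Suppose that $F$ and $(F^\eps-F)/\eps$ are bounded in $L^p(\tP)$ for some $p>1$. Then the quotients converge, weakly and in probability, to a limit $\nabla F$. Moreover, $F$ has a version which is locally absolutely continuous on almost every line of direction $\int_0^\cdot h\,ds$, with derivative $\nabla F$. So the chain rule holds, and $\nabla F=0$ a.s.\ on each level set of $F$. The same is true for processes, viewed as functions on $[0,T]\times\Omega$.

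Let $S^p$ and $H^p$ be the spaces normed by the $L^p(\tP)$ norms of $\sup_t|F_t|$ and $(\int_0^TF^2dt)^{1/2}$.

\begin{lemma}\label{diff}
Let $1<p<2$. The difference quotients of $l,Y,X$ are bounded in $S^p$, and those of $\theta,Z,\pi$ are bounded in $H^p$. Their limits satisfy $E^*[\kappa_T(\nabla l_T)^2]<\infty$ and
\begin{equation}\label{lin}
\begin{cases}
d\nabla l=\nabla\theta\,dB+h\theta\,dt,&\nabla l_0=0,\\
d\nabla Y=\nabla Z\,dB+(hZ-Z\nabla\theta)\,dt,&\nabla Y_T=\kappa_T\nabla l_T,\\
d\nabla X=\nabla\pi\,dR+h\pi\,dt,&\nabla X_T=M_T\kappa_T\nabla l_T .
\end{cases}
\end{equation}
Moreover, a.e.,
\begin{equation}\label{local}
\nabla\theta=\nabla\hat\mu\ \text{ on }\{|\gamma|=K\},\quad
\nabla Z=0\ \text{ on }\{Z=0\},\quad
\nabla\pi=0\ \text{ on }\{\pi=0\}.
\end{equation}
\end{lemma}

\pf Let $|\eps|\le1$. Write $\Delta F=F^\eps-F$ and $\delta^2=\tE[\Delta M_T\Delta Y_T]$. By the mean value theorem and (\ref{kappa}),
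\[
|\Delta M_T|+|\Delta Y_T|+|\Delta X_T|\le\Theta_\eps(\Delta M_T\Delta Y_T)^{1/2},
\]
where $\Theta_\eps$ is bounded in every $L^q$. So the left side has $L^p$ norm at most $C\delta$.

The shifted processes solve the equations of the original ones, with $dR+\eps h\,dt$ in place of $dR$. In particular
\[
dY^\eps=\big(K|Z^\eps|-(\hat\mu^\eps-\eps h)Z^\eps\big)dt+Z^\eps dR .
\]
Regard the equations of $(M,M\theta)$ and $(X,\pi)$ as BSDEs too. The $L^p$ stability estimate for Lipschitz BSDEs \cite{BDH} gives
\begin{equation}\label{stab}
\|(\Delta M,\Delta Y,\Delta X)\|_{S^p}+\|(\Delta(M\theta),\Delta Z,\Delta\pi)\|_{H^p}\le C(\delta+|\eps|).
\end{equation}
By It\^o's formula,
\[
\delta^2=\tE\int_0^T\Big[(MZ^\eps-M^\eps Z)(\Delta\hat\mu+\Delta\gamma)+\eps h\,(Z^\eps\Delta M+M^\eps\theta^\eps\Delta Y)\Big]dt .
\]
Lemma \ref{dual} gives $Z^\eps\Delta\gamma\le0\le Z\Delta\gamma$, so the term in $\Delta\gamma$ is nonpositive. Also $MZ^\eps-M^\eps Z=M\Delta Z-Z\Delta M$. H\"older's inequality and (\ref{stab}) yield $\delta^2\le C|\eps|(\delta+|\eps|)$. Thus $\delta\le C|\eps|$.

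The bounds for $l$ and $\theta$ follow, because $p<2$ is arbitrary, from
\[
|\Delta l|\le|\Delta M|/(M\wedge M^\eps),\qquad M\Delta\theta=\Delta(M\theta)-\theta^\eps\Delta M .
\]
Stochastic integration is weakly continuous on $H^p$, so we may pass to the limit and obtain (\ref{lin}). Fatou's lemma applied to $\delta^2/\eps^2$ gives the weighted bound. Finally, (\ref{local}) is the level set property of $\gamma$, $Z$ and $\pi$. \epf

We solve (\ref{lin}) by an orthogonal projection. Quadratic problems of this kind describe second derivatives of value functions in Kramkov and S\^{\i}rbu \cite{KS}. The positivity below is an analogue of a theorem of Delbaen and Schachermayer \cite{DS}.

\begin{lemma}\label{fund}
There are $\mathsf H\times\R$-valued It\^o processes $\bar L=(L,L^0)$ and $\bar\Lambda=(\Lambda,\Lambda^0)$ with the following properties.\\
(i) $\bar L$ and $\bar\Lambda+(\int_0^\cdot Ze\,ds,0)$ are $P^*$-martingales, $\bar\Lambda_T=\kappa_T\bar L_T$, and $E^*[\kappa_T|\bar L_T|^2]<\infty$.\\
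(ii) $\sigma(\bar L)=(e,0)$ on $\{Z\ne0\}$, and $\sigma(\bar\Lambda)=0$ on $\{Z=0\}$.\\
(iii) $L^0$ and $\Lambda^0$ are strictly positive on $[0,T]$.
\end{lemma}

\pf The space $\mathcal K=L^2(\kappa_TP^*)$ embeds continuously in $L^p(P^*)$ for $p<2$. By (\ref{kappa}), $E_t^*[\kappa_T^{\pm1}]\le C\kappa(l_t)^{\pm1}$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{A2}
\big|E^*_t[F]\,E^*_t[\kappa_TF']\big|\le CE^*_t[\kappa_T(F^2+F'^2)],\qquad F,F'\in\mathcal K .
\end{equation}
So such products are of class (D).

Let $\mathcal N$ be the closed subspace of those $F\in\mathcal K$ with $E^*F=0$ whose martingale $E_t^*F$ has zero volatility on $\{Z\neq0\}$. It contains $\int_0^T\varphi1_{\{Z=0\}}dB$ for every bounded progressive $\varphi$. Hence, if $F\perp\mathcal N$, then $E^*_t[\kappa_TF]$ has zero volatility on $\{Z=0\}$. Let $\Pi$ be the orthogonal projection on $\mathcal N$, applied coordinatewise, and put
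\[
L^0_T=1-\Pi1,\qquad
L_T=\int_0^Te\,dB-\Pi\Big(\int_0^Te\,dB+\kappa_T^{-1}\int_0^TZe\,dt\Big).
\]
Define the processes by (i). Then (ii) holds.

By (ii) and (\ref{A2}), $N=L^0\Lambda^0$ is a martingale. Thus $N_t=E_t^*[\kappa_T(L^0_T)^2]$ and $N_0>0$. Let $\tau$ be the first zero of $N$. Before $\tau$, Cauchy--Schwarz shows that $a=\Lambda^0/L^0$ satisfies
\[
1/E_t^*[\kappa_T^{-1}]\le a_t\le E^*_t[\kappa_T].
\]
Put $s_1=\sigma(\Lambda^0)/\Lambda^0$ and $s_2=\sigma(L^0)/L^0$. Since $s_1s_2=0$, the $P^*$-drift of $a^2$ is $a^2(s_1^2+3s_2^2)$. Stop when $E_t^*[\kappa_T+\kappa_T^{-1}]$ reaches a large level and take expectations. This shows that $\int_0^{\tau\wedge T}(s_1^2+s_2^2)dt<\infty$ a.s. So the stochastic exponentials $L^0$ and $\Lambda^0$ do not vanish. \epf

Define $G$, $H$ and the $\tP$-martingale $\bar\Xi=(\Xi,\Xi^0)$ by
\begin{gather}
G_t=\tE\Big[\int_t^TMZe\,ds\,\Big|\,\G_t\Big],\qquad dG=-MZe\,dt+H\,dR,\label{G}\\
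\bar\Xi_t=\tE[M_T\kappa_T\bar L_T\,|\,\G_t]=M_t\bar\Lambda_t-(G_t,0).\label{Xi}
\end{gather}

\begin{lemma}\label{rep}
There is a real progressive process $V$ such that $\bar U=(U,V)$ satisfies
\begin{equation}\label{three}
\theta=\bar U\bar L,\qquad Z=\bar U\bar\Lambda,\qquad\pi=\bar U\bar\Xi\qquad\text{a.e.}
\end{equation}
For every $h$, with $\bar w=\int_0^\cdot\bar Uh\,ds$, we have $\nabla\theta=\bar w\,\sigma(\bar L)$ and $\nabla\pi=\bar w\,\sigma(\bar\Xi)$ a.e.
\end{lemma}

\pf Let $w=\int_0^\cdot Uh\,ds$, so that $\nabla\hat\mu=we$. Define the It\^o process $k$ by the first of the identities
\begin{equation}\label{ids}
\nabla l=wL+kL^0,\qquad\nabla Y=w\Lambda+k\Lambda^0,\qquad\nabla X=w\Xi+k\Xi^0 .
\end{equation}
We prove the other two at a fixed time $t$. By adaptedness we may assume that $h=0$ after $t$. We may also restrict to an event of $\G_t$ on which $w_t$ and $k_t$ are bounded. On $[t,T]$ the processes
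\[
F=\nabla l-w_tL-k_tL^0,\qquad F'=\nabla Y-w_t\Lambda-k_t\Lambda^0
\]
are $P^*$-martingales with $F_t=0$ and $F_T'=\kappa_TF_T$. By (\ref{local}) and Lemma \ref{fund}(ii), $\sigma(F)\sigma(F')=0$. By (\ref{A2}), $FF'$ is a martingale, so $E^*_t[\kappa_TF_T^2]=0$. Hence $F=F'=0$, which gives the second identity. The third follows from $\nabla X_t=\tE[M_T\kappa_T\nabla l_T|\G_t]$ and $F_T=0$.

Now take a general $h$ and compare (\ref{ids}) with (\ref{lin}). The volatilities in the first identity give $\sigma(k)=0$ on $\{Z\ne0\}$. Those in the second give $\sigma(k)=0$ on $\{Z=0\}$. So $k$ is absolutely continuous, and the drifts give
\[
h\theta=hUL+\dot kL^0,\qquad hZ=hU\Lambda+\dot k\Lambda^0,\qquad h\pi=hU\Xi+\dot k\Xi^0 .
\]
Thus $\dot k=hV$ with $V=(\theta-UL)/L^0$. The choice $h=1$ proves (\ref{three}). The volatilities in (\ref{ids}) give the last assertion. \epf

\begin{theorem}\label{structure}
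Under Assumptions \ref{assmu} and \ref{assu}, put $a=\Lambda^0/L^0>0$ and $\eta=\hat\mu+U(\Lambda/a-L)$. Then $\eta$ is continuous, $\eta_T=\hat\mu_T$, and a.e.
\begin{gather}
\gamma=(-K)\vee(-\eta)\wedge K,\qquad Z=a\,[\eta]_K,\label{gamma}\\
\pi_t=M_tZ_t-U_tG_t=M_tZ_t-\tE\Big[\int_t^T\operatorname{Cov}(\mu_t,\mu_s|\G_s)\,M_sZ_s\,ds\,\Big|\,\G_t\Big].\label{pi}
\end{gather}
In particular $\gamma$, $Z$ and $\pi$ have continuous versions.
\end{theorem}

\pf Eliminating $V$ from (\ref{three}) gives $Z=a(\eta+\gamma)$. Together with $|\gamma|\le K$ and $\gamma Z=-K|Z|$, this forces (\ref{gamma}). Formula (\ref{pi}) follows from (\ref{Xi}) and (\ref{three}). Finally, $\Lambda_T=a_TL_T$. \epf

This is a representation and not a closed form, because $a$ and $\eta$ depend on the saddle point. It shows that the threshold acts on the volatility $Z$ of the utility, and not on the position. For exponential utility, (\ref{gamma}) holds with $\hat\mu$ in place of $\eta$ by \cite[Example 4.6]{JS}.

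We use the continuous versions from now on, so that $V$ is continuous too. Apply (\ref{local}) and Lemma \ref{rep} with $h=1_{[0,r]}$ for all rational $r$. For a.e.\ $(t,\omega)$ and all $s\le t$ we obtain
\begin{equation}\label{loc2}
\bar U_s\,\sigma_t(\bar L)=U_se_t\ \text{ if }|\gamma_t|=K,\qquad
\bar U_s\,\sigma_t(\bar\Xi)=0\ \text{ if }\pi_t=0 .
\end{equation}

\section{Zero sets of It\^o processes}

The volatility of an It\^o process always vanishes a.e.\ on its zero set. In a general filtration the drift need not vanish there, as sticky Brownian motion shows. Warren \cite{Wa} proved that the filtration of sticky Brownian motion and its driving noise is not cosy, and so is not Brownian. We exclude all sticky behaviour in $\mathbb G$. The method of correlated copies is due to Tsirelson \cite{Ts}.

\begin{lemma}\label{min}
Let $N$ be a $(\tP,\mathbb G)$-local martingale with $N_0=0$. Then $A_t=-\min_{s\le t}N_s$ has derivative zero a.e.
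\end{lemma}

\pf By stopping we may assume that $N$ is bounded. Put $y=N+A\ge0$. Write $dA=\alpha\,dt+dA^{s}$ with $A^s$ singular; this measure is carried by $\{y=0\}$. On an extension of the space let $R'=\varrho R+\sqrt{1-\varrho^2}R''$, where $0<\varrho<1$ and $R''$ is an independent Brownian motion. Primes denote the same functionals of $R'$. Let $m=y\wedge y'$.

\textbf{Step 1:} No excursion of $m$ starts at a time when $y=y'=0$. Let $\beta=1/(1+\varrho)>1/2$. While $m>0$, both $y$ and $y'$ are local martingales, with relative volatilities $s$ and $s'$, say. The drift of $(yy')^\beta$ is
\[
\tfrac12\beta(yy')^\beta\big[(\beta-1)(s^2+s'^2)+2\beta\varrho ss'\big]\le0 .
\]
The submartingale $y+y'$ makes at most $C/\eps$ upcrossings of $[0,\eps]$ on average. After each of them, $(yy')^\beta$ reaches $\delta$ before $m$ vanishes with probability at most $\eps^{2\beta}/\delta$. Since $\eps^{2\beta-1}\to0$ and $\delta>0$ is arbitrary, the claim follows.

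\textbf{Step 2:} Let $k=1_{\{y=y'=0\}}$, and let $g_t$ be the last zero of $m$ before $t$. The balayage formula \cite[Theorem VI.4.2]{RY} reads $k_{g_t}m_t=\int_0^tk_{g_s}dm_s$. Its left side is zero by Step 1. Also $g_s=s$ at all but countably many zeros of $m$. So the finite variation part of $m$ does not charge $\{y=y'=0\}$. It is nonincreasing on $\{m>0\}$ by concavity. It equals $dA$ on $\{y<y'\}$ and $dA'$ on $\{y'<y\}$. Hence it is at most $1_{\{y'>0\}}dA+1_{\{y>0\}}dA'$.

For $O\in\G_{t_1}$, with $\Delta$ denoting increments over $[t_1,t_2]$, we get by symmetry
\[
\tE[1_O\Delta m]\le2\tE\int_0^T1_{\{y'>0\}}\alpha\,dt+\tE[1_O(\Delta A^s+\Delta A'^s)] .
\]
As $\varrho\to1$, every bounded functional of $R'$ converges in $L^1$ to the same functional of $R$. The integral tends to zero, because $\alpha=0$ on $\{y>0\}$. Therefore $\tE[1_O\Delta A]\le2\tE[1_O\Delta A^s]$.

Thus $A^s-\int_0^\cdot\alpha\,dt$ is a continuous submartingale of finite variation, and so it is nondecreasing. Its derivative is $-\alpha$ a.e. Hence $\alpha=0$. \epf

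\begin{theorem}\label{zero}
Let $dF=b\,dt+\sigma(F)\,dR$ be an It\^o process in the Brownian filtration $\mathbb G$. Then $\sigma(F)=b=0$ a.e.\ on $\{F=0\}$.
\end{theorem}

\pf The occupation times formula gives the claim for $\sigma(F)$. Tanaka's formula for $F^-$ and the identity $F^+=F+F^-$ give
\[
F^+=N+\Psi,\qquad\Psi=F_0^++\int_0^\cdot1_{\{F\ge0\}}b\,ds+\ell ,
\]
where $N$ is a local martingale and $\ell$ is nondecreasing.

At a.e.\ point of $\{F=0,\ b>0\}$ we have $\dot\Psi_t>0$. For such a $t$ there is a rational $r<t$ with $\Psi_s\le\Psi_t$ on $[r,t]$. Then $N_s\ge-\Psi_s\ge-\Psi_t=N_t$, so $\min_{[r,t]}N=-\Psi_t$. Two functions of bounded variation have the same derivative a.e.\ on the set where they agree. By Lemma \ref{min}, $t\mapsto\min_{[r,t]}N$ has derivative zero a.e. So $\{F=0,\ b>0\}$ is null. The same argument applies to $-F$. \epf

\section{Hidden Markov drift}

\begin{assumption}\label{chain}
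$\mu$ is a Markov chain on $n\ge2$ distinct real values $\mu^1<\dots<\mu^n$, with an irreducible generator $Q$ and an arbitrary initial law $\nu$.
\end{assumption}

We treat $\nu$ as a row vector, and $\one$ is the column of ones. Let
\[
D=\operatorname{diag}(\mu^1,\dots,\mu^n),\qquad J=Q-\tfrac12D^2,\qquad d\Phi=\Phi(Q\,dt+D\,dR),\quad\Phi_0=\mathrm{Id}.
\]
The unnormalized filter $\rho=\nu\Phi$ has positive entries for $t>0$, and $\hat\mu=\rho D\one/\rho\one$. For a matrix $A$ put $U_t[A]=\nu\Phi_tA\Phi_t^{-1}$. In Stratonovich form,
\begin{equation}\label{Ad}
d(\Phi A\Phi^{-1})=\Phi[J,A]\Phi^{-1}dt+\Phi[D,A]\Phi^{-1}\circ dR .
\end{equation}
The factorization (\ref{factor}) holds in $\R^n$ with
\[
U=U[D],\qquad e=\Phi(D-\hat\mu\,\mathrm{Id})\one/\rho\one .
\]
Since $\nu e=0$, we have $\nu G=0$. Let $\mathfrak i$ be the smallest real space of matrices which contains $D$ and is stable under $[D,\cdot]$ and $[J,\cdot]$. Let $\W=\nu\mathfrak i$.

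\begin{lemma}\label{alg}
(i) $J\in\mathfrak i+\R\,\mathrm{Id}$.\\
(ii) Almost surely, $U_t[A]\in\W$ for all $t$ and $A\in\mathfrak i$, and the values of $U$ on any nondegenerate interval span $\W$.\\
(iii) For $t<T$, the law of $\hat\mu_T$ given $\G_t$ a.s.\ charges every nonempty open subinterval of $(\mu^1,\mu^n)$.
\end{lemma}

\pf (i) Let $\mathfrak g$ be the complex Lie algebra generated by $J$ and $D$. A subspace of $\mathbb C^n$ invariant under $D$ is a coordinate subspace. If it is also invariant under $J$, it is invariant under $Q$, and so it is trivial. Thus $\mathfrak g$ acts irreducibly. An irreducible complex matrix Lie algebra is the sum of $[\mathfrak g,\mathfrak g]$ and a centre made of scalars \cite[Section 19.1]{Hu}. The complexification of $\mathfrak i$ is an ideal, and the quotient is generated by one element. So this ideal contains $[\mathfrak g,\mathfrak g]$. Taking real parts proves (i).

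(ii) This is the usual first step in the probabilistic proof of H\"ormander's theorem. By (\ref{Ad}), conjugation by $\Phi_t$ maps $\mathfrak i$ onto itself. The span of $\{\Phi_sD\Phi_s^{-1}:s\le\eps\}$ stabilizes as $\eps\downarrow0$. By Blumenthal's law the limit is a deterministic space $\mathfrak j\subset\mathfrak i$.

If a linear form $\varphi$ annihilates $\mathfrak j$, then $\varphi(\Phi_sD\Phi_s^{-1})=0$ for small $s$. Taking volatilities and drifts repeatedly in (\ref{Ad}), and then letting $s\downarrow0$, gives $\varphi(\mathfrak i)=0$. So $\mathfrak j=\mathfrak i$. Now apply this to $\Phi_r^{-1}\Phi_{r+\cdot}$ for every rational $r$.

(iii) We may assume $t>0$. Take $h=1_{[t,T]}$ in (\ref{tilt}). The posterior charges the paths which stay at $\mu^1$ during $[t,T]$, and those which stay at $\mu^n$. So $\eps\mapsto\hat\mu_T^\eps$ is continuous, with limits $\mu^1$ and $\mu^n$ at $\mp\infty$. For a.e.\ path it lies in the given interval for some rational $\eps$. These shifts preserve null sets and fix the events of $\G_t$, which proves (iii). \epf

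The next inequality expresses that more time is valuable.

\begin{lemma}\label{time}
Almost everywhere,
\begin{equation}\label{energy}
2U_t[J]G_t+U_tH_t+M_tZ_t\theta_t\ \ge\ \tE\big[M_T\kappa_T[\hat\mu_T]_K^2\,\big|\,\G_t\big].
\end{equation}
\end{lemma}

\pf Let $\lambda=1_O1_{(t_1,t_2]}$, where $t_2<T$ and $O\in\G_{t_1}$. Put $\chi=1+\eps\lambda$ for small $\eps>0$. Starting from $\mathrm{Id}$ and $M_0$, define
\[
d\check\Phi=\check\Phi(Q\chi^2dt+D\chi\,dR),\qquad
\check\mu=\frac{\nu\check\Phi D\one}{\nu\check\Phi\one},\qquad
d\check M=\check M(\check\mu+\gamma)\chi\,dR .
\]
In the clock $\int_0^\cdot\chi^2ds$, the process $\int_0^\cdot\chi\,dR$ is a Brownian motion which generates the time-changed filtration. In that clock $\check\mu$ is its filter estimate, and $\check M$ is a dual process. The clock reaches $T$ at
\[
T_\eps=T-(2\eps+\eps^2)(t_2-t_1)1_O .
\]
Minimality of $M$ gives $\tE g(\check M_{T_\eps})\ge\tE g(M_T)$. By It\^o's formula on $[T_\eps,T]$,
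\begin{equation}\label{gain}
\tE g(\check M_T)-\tE g(M_T)\ge\frac12\tE\int_{T_\eps}^T\check M\kappa(\ln\check M)[\check\mu]_K^2\,dt .
\end{equation}
Divide by $\eps$ and let $\eps\downarrow0$. The right side tends to $(t_2-t_1)\tE[1_OM_T\kappa_T[\hat\mu_T]_K^2]$.

The processes $\check\Phi$, $\check\mu$ and $\check M$ are differentiable in $\eps$ in every $S^p$. Denote derivatives at $\eps=0$ by dots, and put $\zeta=\nu\dot\Phi\Phi^{-1}$. It\^o's formula gives
\[
d\zeta=\lambda(2U[J]\,dt+U\,dR),\qquad\dot\mu=\zeta e,\qquad
\dot M_T=M_T\int_0^T(\zeta e+\lambda\theta)\,dB .
\]
So the left side of (\ref{gain}), divided by $\eps$, tends to
\[
\tE[Y_T\dot M_T]=\tE\int_0^TMZ(\zeta e+\lambda\theta)\,dt
=\tE\int_0^T\lambda\big(2U[J]G+UH+MZ\theta\big)dt .
\]
The last equality is the product rule for $\zeta G$, which vanishes at $0$ and at $T$. The rectangles $(t_1,t_2]\times O$ generate the predictable sets, so (\ref{energy}) follows. \epf

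\begin{lemma}\label{extreme}
The set $\{\pi=0,\ |\gamma|=K\}$ is null.
\end{lemma}

\pf \textbf{Step 1:} We split the set into two parts. On each of them we find an $\R^n$-valued It\^o process $q$ such that, a.e.\ on that part,
\begin{equation}\label{q}
\theta=Uq,\quad\text{and $wq$ has volatility $we$ and zero $P^*$-drift for all }w\in\W .
\end{equation}
By Lemma \ref{alg}(ii), for $t>0$ the span of $\{\bar U_s:s\le t\}$ is either $\W\times\R$ or a graph $\{(w,w\lambda):w\in\W\}$.

In the first case, (\ref{loc2}) shows that $L^0$, $\Xi^0$ and $w\Xi$ have zero volatility, and that $\sigma(wL)=we$. The first three processes are martingales under $P^*$ or $\tP$, so their drifts vanish there too. From $\pi=0$ and (\ref{three}) we get $V=-U\Xi/\Xi^0$. Thus $q=L-L^0\Xi/\Xi^0$ satisfies (\ref{q}).

In the second case, the linear form $w\mapsto w\lambda$ on $\W$ is the same for all smaller $t>0$. By Blumenthal's law we may take $\lambda$ deterministic. Then $V=U\lambda$, and $q=L+L^0\lambda$ satisfies (\ref{q}) by (\ref{loc2}).

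\textbf{Step 2:} Let $\Gamma$ be a set on which (\ref{q}) holds and $\gamma$ equals one constant $\gamma_0\in\{-K,K\}$. Put $\phi=\Phi\one/\rho\one$. Then $U\phi=\hat\mu$ and $d\phi=e\,(dB+\gamma\,dt)$. Let $\tilde q=q-\phi$. On $\Gamma$ we have $U\tilde q=\gamma_0$. Also, for $w\in\W$, the process $w\tilde q$ has zero volatility and drift $-\gamma_0we$ there.

Let $A=[J,D]$, so that $dU=U[A]\,dt$. Let $\Sigma_t(r)$ be the variance of the law on $\{\mu^i\}$ proportional to $\rho_te^{rD}$. Then $U_te_t=\Sigma_t(0)$. The drift of $U\tilde q-\gamma_0$ vanishes on $\Gamma$ by Theorem \ref{zero}. Therefore
\[
U[A]\tilde q=\gamma_0\Sigma(0)\qquad\text{a.e.\ on }\Gamma .
\]
The volatility of $\partial_r^k\Sigma(0)$ is $\partial_r^{k+1}\Sigma(0)$. Taking volatilities repeatedly, we obtain $U[\operatorname{ad}_D^kA]\tilde q=\gamma_0\partial_r^k\Sigma(0)$ a.e.\ on $\Gamma$, for every $k$. By analyticity in $r$,
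\[
\rho_te^{rD}Ae^{-rD}\Phi_t^{-1}\tilde q_t=\gamma_0\Sigma_t(r),\qquad r\in\R .
\]
The left side is a finite linear combination of real exponentials in $r$. The right side is nonzero and tends to zero as $r\to\pm\infty$. No such combination exists, so $\Gamma$ is null. \epf

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $K>0$ and let Assumptions \ref{assmu}, \ref{assu} and \ref{chain} hold. For every horizon and every initial wealth:\\
(i) if $|\mu^i|\le K$ for all $i$, then $\pi=0$;\\
(ii) otherwise $\pi_t\ne0$ for $dt\otimes dP$-a.e.\ $(t,\omega)$.\\
In case (ii), suppose also that $(\mu^1,\mu^n)$ meets $(-K,K)$. Then with positive probability there is a time interval on which $|\hat\mu|<K$ and the utility $Y$ is constant, although the investor holds a position.
\end{theorem}

\pf Part (i) is \cite[Example 4.10]{JS}: a constant $M$ is a dual process, and it is optimal by Jensen's inequality.

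For (ii), by Lemma \ref{extreme} it remains to show that $\Gamma=\{\pi=0,\ |\gamma|<K\}$ is null. Let $(t,\omega)\in\Gamma$. Since $\gamma$ is continuous, $Z$ vanishes near $t$. By Lemma \ref{fund}, $\bar\Lambda$ is constant near $t$. Hence $\bar U_s\bar\Lambda_t=Z_s=0$ for $s$ near $t$. By (\ref{Xi}), a.e.\ on $\Gamma$,
\[
\sigma(\bar\Xi)=M\theta\bar\Lambda-(H,0).
\]
So (\ref{loc2}) gives $U_sH_t=0$ for all $s\le t$ near $t$. By Lemma \ref{alg}(ii),
\begin{equation}\label{H0}
wH=0\quad\text{for all }w\in\W,\ \text{ a.e.\ on }\Gamma .
\end{equation}

We claim that $U[A]G=0$ a.e.\ on $\Gamma$ for all $A\in\mathfrak i$. For $A=D$ this is (\ref{pi}). Suppose it holds for $A$. By (\ref{G}), (\ref{Ad}) and (\ref{H0}), on $\Gamma$ the process $U[A]G$ has volatility $U[[D,A]]G$ and drift
\[
U\big[[J,A]+\tfrac12[D,[D,A]]\big]G .
\]
Theorem \ref{zero} gives the claim for $[D,A]$, hence for $[D,[D,A]]$, and then for $[J,A]$. The claim follows by induction.

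By Lemma \ref{alg}(i) and $\nu G=0$, we get $U[J]G=0$ a.e.\ on $\Gamma$. Thus all three terms on the left of (\ref{energy}) vanish a.e.\ on $\Gamma$. The right side is strictly positive for $t<T$ by Lemma \ref{alg}(iii). So $\Gamma$ is null.

For the last assertion, $|\hat\mu_T|<K$ with positive probability by Lemma \ref{alg}(iii). On this event $|\hat\mu|<K$ and $|\eta|<K$ near $T$, by Theorem \ref{structure}. There $Z=0$, so $Y$ is constant. \epf

\begin{example}\label{observed}
(Observed chain.) Suppose that the investor also observes $\mu$, that $\gamma$ may depend on the past of $(R,\mu)$, and that $u=\ln$. The law of $\mu$ is the same under every $P_\gamma$. Since $[\mu]_K(\mu+\gamma)\ge[\mu]_K^2$, the portfolio $\pi=X[\mu]_K$ gives
\[
E_\gamma\ln X_T\ge\ln x+\frac12E\int_0^T[\mu_t]_K^2\,dt\qquad\text{for all }|\gamma|\le K .
\]
For $\gamma=[\mu]_K-\mu$ no portfolio does better. So this portfolio is optimal, and it vanishes exactly when $|\mu_t|\le K$. Theorem \ref{main}(ii) therefore fails under full information whenever some state lies in $[-K,K]$.
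\end{example}

\section{Constant unknown drift}

Let $\mu$ be a bounded, nondegenerate random variable. Then $\hat\mu_t=m(t,R_t)$, where $m$ is strictly increasing in $r$. The posterior variance $\Sigma_t=m_r(t,R_t)$ is positive and bounded. We take $U=1$ and $e=\Sigma$ in (\ref{factor}), so that
\[
d\hat\mu=\Sigma\,(dB+\gamma\,dt),\qquad\pi=MZ-G .
\]

\begin{lemma}\label{bayes}
The process $\exp(\int_0^t\Sigma\,ds)\,\Lambda^0_t\eta_t$ is a $P^*$-martingale, and $\pi\ne0$ a.e.\ on $\{Z\ne0\}$.
\end{lemma}

\pf We have $\Lambda^0\eta=\Lambda^0\hat\mu+L^0\Lambda-\Lambda^0L$, which is of class (D) by (\ref{A2}). By Lemma \ref{fund}(ii), the covariation terms in its drift cancel. So its $P^*$-drift is
\[
\Sigma(\Lambda^0\gamma-L^0Z)=-\Sigma\Lambda^0\eta .
\]
This proves the first assertion.

On each of the open sets $\{\pm\eta>K\}$, both $L^0$ and $\gamma$ are locally constant, and $Z=\Lambda^0(\eta\mp K)/L^0$ has $P^*$-drift $-\Sigma a\eta$. There $\pi$ coincides with the It\^o process $Ma(\eta\mp K)-G$, whose $\tP$-drift is
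\[
M\Sigma(Z-a\eta)=M\Sigma a\gamma\ne0 .
\]
Theorem \ref{zero} gives the second assertion. \epf

\begin{theorem}\label{const}
Let $K>0$ and let Assumptions \ref{assmu} and \ref{assu} hold. Let $\mu$ be constant in time and nondegenerate. If $|\mu|\le K$ a.s., then $\pi=0$. Otherwise $\pi\neq0$ a.e.\ in each of the following cases:\\
(i) the law of $\mu$ is symmetric about zero;\\
(ii) $\mu$ takes two values;\\
(iii) $u(z)=1-e^{-\alpha z}$ on $\R$, with $\alpha>0$.\\
In case (i) the investor trades against her own estimate wherever her utility has zero volatility: $\pi\hat\mu<0$ a.e.\ on $\{Z=0\}$.
\end{theorem}

\pf The first assertion is proved as in Theorem \ref{main}(i). Assume $P(|\mu|>K)>0$.

(i) Here $m$ is odd in $r$. Fix $t\in(0,T)$ and let $\tau=\inf\{s\ge t:R_s=0\}\wedge T$. Reflecting the path after $\tau$ preserves $\tP$, $\mathbb G$ and the set of dual processes. By uniqueness it leaves $M$ and $X$ unchanged. So it changes the signs of $\theta$ and $\pi$ after $\tau$, and does not change them before $\tau$. By continuity, $\theta_\tau=\pi_\tau=0$ on $\{\tau<T\}$. On that event $\gamma_\tau=0$, and hence $\eta_\tau=Z_\tau=G_\tau=0$.

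It follows that $\eta_\tau\ge0$ and $G_\tau=0$ on $\{R_t>0\}$. Lemma \ref{bayes} gives $\eta_t\ge0$ there. As $t$ is arbitrary, $Z\ge0$ on $\{R>0\}$. Therefore
\[
G_t=\tE\Big[\int_t^\tau MZ\Sigma\,ds\,\Big|\,\G_t\Big]>0\qquad\text{on }\{R_t>0\}.
\]
The inequality is strict because, with positive conditional probability, $\tau=T$ and $\eta_T=\hat\mu_T>K$. In the same way $G_t<0$ on $\{R_t<0\}$. On $\{Z=0\}$ we have $\pi=-G$, and Lemma \ref{bayes} covers $\{Z\ne0\}$.

(ii) Apply Section 5 with $n=2$ and $Q=0$. Now $J=-D^2/2$ is a linear combination of $\mathrm{Id}$ and $D$, which is Lemma \ref{alg}(i). Apart from that assertion, irreducibility served only to give every state positive probability.

(iii) By \cite[Example 4.6]{JS}, $MZ=[\hat\mu]_K/\alpha$. So $\alpha G_t=(\mathsf G_+-\mathsf G_-)(t,R_t)$, where
\[
\mathsf G_\pm(t,r)=\int_t^T\!\!\int_{\R}\frac{e^{-(z-r)^2/(2(s-t))}}{\sqrt{2\pi(s-t)}}\,\big((\pm m-K)^+m_r\big)(s,z)\,dz\,ds .
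\]
By Lemma \ref{bayes} it suffices to show that $\mathsf G_+\ne\mathsf G_-$ Lebesgue-a.e.\ on the connected open set $\mathcal O=\{0<t<T,\ |m|<K\}$. We may assume that $\mathcal O$ is nonempty and, by symmetry, that $P(\mu>K)>0$. Then $m(s,b(s))=K$ defines a real analytic curve $b$ near $[0,T]$.

Since $\mu$ is bounded, $m$ and $m_r$ extend to bounded holomorphic functions on a strip around $\R^2$. In $\mathsf G_+$ substitute $s=t+\lambda(T-t)$ and $z=b(s)+y$, with $0<\lambda<1$ and $y>0$. The integrand is holomorphic in $(t,r)$ near any point of $\mathcal O$, and it has an integrable bound there. Indeed, for small $\lambda$ the number $b(s)+y-r$ stays in a narrow sector around the positive axis, and for the other $\lambda$ there is Gaussian decay in $y$. So $\mathsf G_+$ is real analytic on $\mathcal O$. The same holds for $\mathsf G_-$, which may be zero.

As $t\uparrow T$, $\mathsf G_+(t,b(t))$ is at least of order $(T-t)^{3/2}$, while $\mathsf G_-(t,b(t))$ is exponentially small. By continuity, $\mathsf G_+-\mathsf G_-$ does not vanish identically on $\mathcal O$. Its zero set is therefore Lebesgue-null. \epf

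\end{document}
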